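# A DIMENSION-FREE CONFIDENCE THRESHOLD FOR REGRET LABELS IN CONVEX CONTEXTUAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We examine the last step of the discretization framework of Cristian & Perakis (2024). Classifiers estimate, for each scenario, the probability that the unknown optimal decision has regret at most $\epsilon$ in that scenario. One decision must then agree with the confident predictions. We ask when some decision has regret at most $\alpha\epsilon$ in every scenario whose true probability is at least $p$, with $\alpha$ independent of the dimension.

We answer this for convex objectives on compact convex regions, provided the objectives are closed under addition and nonnegative scaling. Every nontrivial class of such problems has an index $h$, defined by a leave-one-out inequality on $h+1$ scenarios. A uniform $\alpha$ exists if and only if $p>1-1/h$. When $h$ is finite, $\alpha$ tends to one as $p\to1$. For linear portfolio, shortest path and assignment problems of unbounded size, no $p<1$ suffices, whatever the decision rule. For problems that separate into blocks of dimension $k$, and $p>k/(k+1)$, the best factor is exactly $p/((k+1)p-k)$.

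## 1 Introduction

A forecast helps a decision-maker only if some feasible action is consistent with it. In the method of Cristian & Perakis (2024), each past scenario defines the set of decisions with regret at most $\epsilon$. A classifier predicts whether the next optimal decision will fall in this set. The authors interpret their final optimization step as a search for a decision in the intersection of the sets that receive high probability.

This intersection can be empty even when the classifiers are perfect. Consider three assets and three past scenarios, in each of which a different asset crashes while the other two tie. Suppose each asset is equally likely to be the best one tomorrow. In each past scenario, tomorrow's optimal portfolio has zero regret with probability $2/3$. Yet no portfolio avoids all three crashes.

There are two remedies. One can trust fewer predictions, but in dimension $d$ the centerpoint theorem requires confidence above $d/(d+1)$. One can also enlarge the regret threshold, as Theorem 4.1 of Cristian & Perakis does. The two cases listed in that theorem are one-dimensional as stated: one is the scalar quantile loss, and the other requires a bi-Lipschitz, hence injective, real objective. We determine how far these remedies can go in high dimension. Our contributions are the following.

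1) **An exact threshold:** For convex objectives closed under addition and nonnegative scaling, a dimension-free enlargement suffices exactly when the confidence exceeds $1-1/h$. Here $h$ is the size of the largest approximate conflict of the kind just described. The lower bound holds for every decision rule.

2) **A local-to-global bound:** Under the same assumptions, an inequality on $n$ scenarios with constant $\kappa$ controls all scenarios at once. At confidence $1-n^{-8}$ the enlargement is $\kappa^{O(\log\kappa)}$. It tends to one as the confidence grows, however large $\kappa$ is. An example shows that the closure assumption cannot be dropped.

3) **Consequences for standard problems:** We find the optimal constant for block-separable problems and prove impossibility for portfolios, paths and assignments. For linear objectives, we also show that no region avoids enlargement at confidence $d/(d+1)$ or below.

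## 2 Related work

**Contextual Optimization:** End-to-end methods train forecasts on their decision cost (Donti et al., 2017; Elmachtoub & Grigas, 2022). Bertsimas & Kallus (2020) instead reweight past scenarios. Cristian & Perakis (2024) obtain such weights from regret labels. The sets, labels and minimum-violation objective used here are theirs.

**Centerpoints and Confidence Boosting:** Rado's (1946) theorem gives enlargement one above confidence $d/(d+1)$. For the computation of centerpoints, see Clarkson et al. (1996) and Dutta & Pisula (2026). The no-dimension theorems of Adiprasito et al. (2020) and Ivanov (2021) allow an additive error measured in a norm. That error does not vanish with $\epsilon$, whereas ours is multiplicative.

Median methods combine estimates that are usually close to a target in a fixed metric (Nemirovski & Yudin, 1983; Minsker, 2015; Hsu & Sabato, 2016). Davis et al. (2021) obtain objective-value guarantees under strong convexity, using additional subproblems. Our decision is chosen without seeing the objective, and we assume no growth condition.

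**Aggregation Rules and Norm Inequalities:** For a linear program with $\epsilon=0$, our question concerns the consistency of a quota rule. This is governed by the largest minimal inconsistent family (Dietrich & List, 2007; Nehring & Puppe, 2007). Our threshold has the same form, but those results give no control of the enlargement for $\epsilon>0$.

We borrow the near-unanimity induction of Baker & Pixley (1975). We also use repeated aggregation to reduce a failure probability, as in Valiant (1984) and Clarkson et al. (1996). Applied directly, both lose a constant factor in every round. Our main step makes these losses summable. The leave-one-out condition generalizes Hlawka's inequality, which Witsenhausen (1973) studied in connection with zonoids. We know of no earlier characterization of the dimension-free property.

## 3 The Framework

A *problem* $\Pi$ consists of a nonempty compact convex set $\mathcal P\subset\mathbb R^d$ and a family of continuous convex objectives $g_\nu$ on $\mathcal P$, indexed by scenarios $\nu$. Let $w^*(\nu)$ be a measurable choice of minimizer, and put
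$$R_\nu(w)=g_\nu(w)-g_\nu(w^*(\nu)),\qquad H_\nu^\epsilon=\{w\in\mathcal P:R_\nu(w)\le\epsilon\}.$$
Logarithms are natural, and $t_+=\max\{t,0\}$.

**Assumption 3.1** *The family $\{g_\nu\}$ is closed under addition and multiplication by nonnegative scalars.*

This holds if $g_\nu$ is linear in $\nu$ and $\nu$ ranges over a convex cone. Examples are $\nu^Tw$ and $q^Tw+w^TQw$ with $Q\succeq0$. By a *linear problem* we mean $g_\nu(w)=\nu^Tw$ with all $\nu\in\mathbb R^d$ allowed.

Given a context $x$, the next scenario $\nu_x$ has law $D_x$. The label of a scenario $\nu$ has probability
$$p_\nu(x)=\mathbb P\big(w^*(\nu_x)\in H^\epsilon_\nu\big).$$
Cristian & Perakis estimate these probabilities by $\hat p_k(x)$ at training scenarios $\nu^1,\dots,\nu^N$. For a threshold $\phi$, they then solve
$$\min_{w\in\mathcal P}\ \frac1N\sum_{k=1}^N\hat p_k(x)\,\big(R_{\nu^k}(w)-\phi\big)_+.\tag{1}$$
The next definition measures how large $\phi/\epsilon$ must be for all confident labels to be satisfiable together.

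**Definition 1 (enlargement)** *For $0<p<1$, let $\alpha(\Pi,p)$ be the infimum of all $\alpha\ge1$ with the following property. For every random decision $W\in\mathcal P$ there is $\hat w\in\mathcal P$ such that, for all $\nu$ and all $\epsilon\ge0$,*
$$\mathbb P(W\in H_\nu^\epsilon)\ge p\quad\Longrightarrow\quad R_\nu(\hat w)\le\alpha\epsilon.\tag{2}$$

The infimum of an empty set is $\infty$. Clearly $\alpha(\Pi,p)$ is nonincreasing in $p$.

We compare this quantity with one that involves only a few scenarios. For a list $S=(\nu_1,\dots,\nu_n)$, the expected value of perfect information is
$$V(S)=\min_{w\in\mathcal P}\frac1n\sum_{i=1}^nR_{\nu_i}(w).$$
Write $S_{-j}$ for the list without $\nu_j$.

**Definition 2 (leave-one-out ratio)** *For $n\ge2$, let $\kappa_n(\Pi)$ be the infimum of all $\kappa\ge1$ such that every list of $n$ scenarios satisfies*
$$V(S)\le\frac\kappa n\sum_{j=1}^nV(S_{-j}).\tag{3}$$

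A large ratio means that any $n-1$ of the scenarios are much easier to reconcile than all $n$. The three-asset example has $\kappa_3=\infty$.

For a class $\mathcal C$ of problems, possibly of different dimensions, define $\alpha(\mathcal C,p)$ and $\kappa_n(\mathcal C)$ as suprema over the class. Call $\mathcal C$ *nontrivial* if some problem in it has two scenarios with no common minimizer. In that case $\kappa_2(\mathcal C)=\infty$.

**Definition 3 (conflict index)** *The index $h(\mathcal C)$ is the least $h\ge2$ with $\kappa_{h+1}(\mathcal C)<\infty$. It is $\infty$ if there is no such $h$.*

**Overview** By duality, (3) splits the leave-one-out averages of $n$ decisions into a common part, of weight $1/\kappa$, and remainders. The common part tolerates one bad input. Using it roughly squares the failure probability, but may multiply the regret by $\kappa$. We therefore keep a remainder and split it again. As failures become rarer we can afford more splits, and the discarded weight decreases fast enough for the losses to have a finite product.

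## 4 The Confidence Threshold and Its Consequences

**Theorem 4.1** *Let $\mathcal C$ be a nontrivial class of problems satisfying Assumption 3.1, and let $0<p<1$. Then*
$$\alpha(\mathcal C,p)<\infty\quad\Longleftrightarrow\quad p>1-\frac1{h(\mathcal C)}.$$
*If $h(\mathcal C)<\infty$, then $\alpha(\mathcal C,p)\to1$ as $p\to1$.*

This follows from bounds for a single problem, none of which involves its dimension.

**Theorem 4.2** *Let $\Pi$ satisfy Assumption 3.1.*

1. *For every $n\ge2$, we have $\alpha(\Pi,1-1/n)\ge\kappa_n(\Pi)/(n-1)$.*

2. *Suppose $n\ge3$, $\kappa\ge2$ and $\kappa_n(\Pi)\le\kappa$. Then*
$$\alpha(\Pi,1-n^{-8})\le e^4\kappa^{4\log\kappa}.$$
*For $0<\delta\le n^{-4(\kappa+1)}$, we also have*
$$\alpha(\Pi,1-\delta)\le\exp\big(15\,\delta^{1/(4\kappa\log n)}\big).$$

3. *Under the hypotheses of part 2, if $p>1-1/(n-1)$, then $\alpha(\Pi,p)$ is bounded by a function of $n$, $\kappa$ and $p$ alone.*

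Both theorems are proved in Appendix A. Appendix B derives the following consequence for the discretization method.

**Corollary 4.3** *Let $\mathcal C$ be as in Theorem 4.1, let $h=h(\mathcal C)$, and fix $\epsilon>0$.*

1. *Suppose $p>1-1/h$ and $\alpha>\alpha(\mathcal C,p)$. Take a problem in $\mathcal C$ whose training and test scenarios have regret at most $M$. For each context there is a decision $\hat w$, depending only on the law of $w^*(\nu_x)$, with*
$$\mathbb E_{\nu\sim D_x}\big(R_\nu(\hat w)-\alpha\epsilon\big)_+\le M\,\mathbb P_{\nu\sim D_x}\big(p_\nu(x)<p\big),\tag{4}$$
$$\frac1N\sum_k\big(\hat p_k(x)-p\big)_+\big(R_{\nu^k}(\hat w)-\alpha\epsilon\big)_+\le\frac MN\sum_k\big|\hat p_k(x)-p_{\nu^k}(x)\big|.\tag{5}$$

2. *Suppose $p<1-1/h$. There is $c>0$ such that, for every finite $\alpha\ge1$, some problem in $\mathcal C$ and some finitely supported $D_x$ have the following two properties. Every scenario in the support has $p_\nu(x)\ge p$. Every decision has regret above $\alpha\epsilon$ with probability at least $c$.*

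**Discussion on choosing $\phi$.** By (5), problem (1) with weights $(\hat p_k(x)-p)_+$ and $\phi=\alpha\epsilon$ has optimal value at most $M$ times the mean classifier error. Below the threshold, (4) fails for every $\alpha$. Better classifiers or more data cannot repair this, because the required decision does not exist.

**Effect of sampling.** Fix $1-1/h<p'<p$, and apply Theorem 4.1 at confidence $p'$ to the empirical law of $m$ independent draws of $w^*(\nu_x)$. By Hoeffding's inequality, any fixed scenario with $p_\nu(x)\ge p$ is covered with probability at least $1-e^{-2m(p-p')^2}$. The number of draws needed is thus also independent of the dimension.

## 5 Examples

The propositions of this section are proved in Appendix C.

### 5.1 Inventory and other separable problems

Let $\mathcal S_k$ be the class of problems with $\mathcal P=\prod_b\mathcal P_b$ and $g_\nu(w)=\sum_bg_{\nu,b}(w_b)$. Each $\mathcal P_b$ has dimension at most $k$, and each $g_{\nu,b}$ is continuous and convex. The number of blocks is arbitrary, and Assumption 3.1 is not required.

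**Proposition 5.1** *For $k\ge1$ and $p>k/(k+1)$,*
$$\alpha(\mathcal S_k,p)=\frac p{(k+1)p-k}.$$
*For $p\le k/(k+1)$ it is infinite. Both lower bounds hold already for linear problems.*

For multi-product inventory with separate bounds on each order, $k=1$. Labels of probability at least $0.9$ can then be satisfied together at $\phi=1.125\epsilon$, for any number of products.

### 5.2 Portfolios, paths and assignments

**Proposition 5.2** *Let $\Pi$ be a linear problem whose region has dimension $d\ge1$.*

1. *If the region has a face that is a simplex with $n\ge2$ vertices, then $\kappa_n(\Pi)=\alpha(\Pi,1-1/n)=\infty$.*
2. *For $2\le n\le d+1$, we have $\alpha(\Pi,1-1/n)\ge1+1/n$. Moreover, $\alpha(\Pi,p)=1$ if and only if $p>d/(d+1)$.*

Part 1 applies to a long-only portfolio of $n$ assets. It applies to unit flows in an acyclic network with $n$ internally disjoint routes, by setting all other arcs to zero. It also applies to the $n\times n$ assignment polytope, where the identity and the transpositions $(1\ i)$ span a simplex face. These classes therefore have infinite index.

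Part 2 concerns the choice $\phi=\epsilon$ discussed by Cristian & Perakis. For linear objectives on any region, that choice guarantees consistency only above confidence $d/(d+1)$.

### 5.3 Norm constraints

For a linear problem, put $\sigma(\nu)=\max_{w\in\mathcal P}(-\nu^Tw)$. Then $nV(S)=\sum_i\sigma(\nu_i)-\sigma(\sum_i\nu_i)$. Hence $\kappa_3\le2$ is equivalent to
$$\sum_{i<j}\sigma(\nu_i+\nu_j)\le\sum_i\sigma(\nu_i)+\sigma(\nu_1+\nu_2+\nu_3).$$
This is Hlawka's inequality, which holds for the Euclidean norm in every dimension.

Finiteness of $\kappa_3$ survives any bounded multiplicative distortion of the regrets. Combined with Theorem 4.1, this gives the next result.

**Proposition 5.3** *For fixed $1<q<\infty$, linear problems over the unit $\ell_q$ balls of all dimensions have index $2$. Their enlargement is therefore uniformly bounded for each $p>1/2$, and tends to one as $p\to1$.*

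The $\ell_1$ balls have infinite index, since their facets are simplices.

### 5.4 Objectives that are not closed under addition

**Proposition 5.4** *There is a class of problems, each with finitely many linear objectives, such that $\kappa_3\le4$ but $\alpha(\mathcal C,p)=\infty$ for all $p<1$. In these problems, any three decisions even admit a decision $z$ with*
$$R_\nu(z)\le2\big(R_\nu(w_i)+R_\nu(w_j)\big)\quad\text{for all }\nu\text{ and all }i\ne j.\tag{6}$$

Thus a common part alone does not give Theorem 4.1. The remainders supplied by Assumption 3.1 are needed.

## 6 Conclusions

For convex objectives closed under addition and nonnegative scaling, we determined when confident regret labels can be reconciled with a dimension-free enlargement. The only obstruction is a finite list of scenarios that becomes arbitrarily easier to reconcile when any one of them is removed.

The threshold is exact, but we do not know whether the dependence on $\kappa$ in Theorem 4.2 is optimal. Our results also concern confident labels only. Finally, reconciling a finite list of labels is a convex program, whereas our construction of one decision for all scenarios is not claimed to be efficient.

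## A Proof of Theorems 4.1 and 4.2

### A.1 The lower bound

Suppose (2) can always be met with factor $\alpha$ at confidence $1-1/n$. Given $S=(\nu_1,\dots,\nu_n)$, let $w_j$ attain $V(S_{-j})$. Let $W=w_j$ for a uniformly random $j$, and put $\epsilon_i=\max_{j\ne i}R_{\nu_i}(w_j)$.

Then $\mathbb P(W\in H_{\nu_i}^{\epsilon_i})\ge1-1/n$ for every $i$. Therefore
$$nV(S)\le\sum_iR_{\nu_i}(\hat w)\le\alpha\sum_i\epsilon_i\le\alpha\sum_j\sum_{i\ne j}R_{\nu_i}(w_j)=\alpha(n-1)\sum_jV(S_{-j}).$$
So $\kappa_n\le(n-1)\alpha$, which is part 1 of Theorem 4.2.

### A.2 Trimmed regret

For upper bounds it suffices to treat finitely supported $W$. To see this, round $W$ to a finite $\eta$-net of $\mathcal P$. Regret changes by at most $\omega_\nu(\eta)$, the modulus of continuity of $g_\nu$. The decision for the rounded law has regret at most $\alpha(\epsilon+\omega_\nu(\eta))$ whenever the premise of (2) holds. A limit point as $\eta\to0$ satisfies (2).

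All random decisions below are finitely supported. For a scenario $\nu$, write $R=R_\nu$ and define
$$T_\delta(W)=\min\big\{\mathbb E[R(W)\psi(W)]:\ 0\le\psi\le1,\ \mathbb E\psi(W)\ge1-\delta\big\}.$$
Equivalently, this is the least value of $\mathbb E[R(W)\mathbf 1_G]$ over events $G$ of probability at least $1-\delta$, with extra randomization allowed. We use four immediate properties.

- **(T1)** $T_\delta(W)$ is nonincreasing in $\delta$.
- **(T2)** If the law of $W$ is a mixture of the laws of $W_j$ with weights $\theta_j$, then $T_\delta(W)\le\sum_j\theta_jT_\delta(W_j)$.
- **(T3)** By convexity, $R(\mathbb EW)\le T_\delta(W)+\delta\max_{\mathcal P}R$.
- **(T4)** If $\mathbb P(R(W)\le\epsilon)\ge1-\delta$, then $T_\delta(W)\le(1-\delta)\epsilon$.

Although $T_\delta$ depends on $\nu$, none of the decisions constructed below does. For Sections A.3 to A.5, assume the hypotheses of part 2 of Theorem 4.2 and set $\lambda=1/\kappa$.

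### A.3 Splitting off a common part

**Lemma A.1** *For any $w_1,\dots,w_n\in\mathcal P$ there are $z,r_1,\dots,r_n\in\mathcal P$ such that, for all $i$ and $\nu$,*
$$\lambda R_\nu(z)+(1-\lambda)R_\nu(r_i)\le\frac1{n-1}\sum_{j\ne i}R_\nu(w_j).\tag{7}$$

*Proof:* Let $F_{i,\nu}(z,r_1,\dots,r_n)$ be the left side minus the right side. It is continuous and convex on $\mathcal P^{n+1}$. The optimal value of $g_\nu$ cancels in this difference, so $F_{i,\nu}$ depends linearly on $g_\nu$.

Suppose the inequalities $F_{i,\nu}\le0$ have no common solution. By compactness, finitely many of them already have none. By the minimax theorem, a convex combination of these finitely many functions is positive everywhere. Group its terms by $i$. Assumption 3.1 then gives a list $S=(\nu_1,\dots,\nu_n)$ with $\sum_iF_{i,\nu_i}>0$ everywhere.

Now take $r_i=w^*(\nu_i)$ and let $z$ attain $V(S)$. At this point,
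$$\sum_iF_{i,\nu_i}=\lambda nV(S)-\sum_j\frac1{n-1}\sum_{i\ne j}R_{\nu_i}(w_j)\le\lambda nV(S)-\sum_jV(S_{-j}).$$
The right side is at most zero by (3), a contradiction. ∎

**Lemma A.2** *For every $W$ there are random decisions $Z$ and $Y$ such that, for all $\nu$ and $0<\delta\le1/n$,*
$$\lambda T_{(n\delta)^2}(Z)+(1-\lambda)T_{n\delta}(Y)\le(1+n\delta)T_\delta(W).$$

*Proof:* Fix one solution of (7) for each $n$-tuple from the support of $W$. Apply it to independent copies $W_1,\dots,W_n$, and set $Z=z$ and $Y=r_n$.

Given $\nu$ and $\delta$, attach to each $W_i$ an event $G_i$ attaining $T=T_\delta(W)$, independently across $i$. Let $E_0$ be the event that all the $G_i$ occur. For $i\ge1$, let $E_i$ be the event that only $G_i$ fails. Union bounds give
$$\mathbb P(E_0)\ge1-n\delta,\qquad\mathbb P(E_0\cup\dots\cup E_n)\ge1-(n\delta)^2.$$

On $E_0$, use (7) with index $n$:
$$\lambda\mathbb E[R(Z)\mathbf 1_{E_0}]+(1-\lambda)\mathbb E[R(Y)\mathbf 1_{E_0}]\le\frac1{n-1}\sum_{j<n}\mathbb E[R(W_j)\mathbf 1_{G_j}]=T.$$
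On $E_i$, use (7) with index $i$ and discard the nonnegative remainder term. By independence,
$$\lambda\mathbb E[R(Z)\mathbf 1_{E_i}]\le\frac1{n-1}\sum_{j\ne i}\mathbb E[R(W_j)\mathbf 1_{G_j}]\,\mathbb P(G_i^c)\le\delta T.$$
Adding these $n+1$ inequalities proves the claim. ∎

### A.4 Reusing the remainders

**Lemma A.3** *For every $W$ and every integer $J\ge1$ there is a random decision $W'$ such that, for all $\nu$,*
$$T_{n^{-6J}}(W')\le\frac{\exp(2n^{-3J})}{1-e^{-J/\kappa}}\;T_{n^{-4J}}(W).$$

*Proof:* Put $Y_0=W$ and $\delta_j=n^{j-4J}$. For $j=1,\dots,J$, obtain $Z_j$ and $Y_j$ from $Y_{j-1}$ by Lemma A.2. Define
$$U_j=\sum_{i=1}^j\lambda(1-\lambda)^{i-1}T_{\delta_i^2}(Z_i)+(1-\lambda)^jT_{\delta_j}(Y_j).$$
Lemma A.2 gives $U_j\le(1+\delta_j)U_{j-1}$. Since $\sum_{j\le J}\delta_j\le2n^{-3J}$, we obtain
$$U_J\le\exp(2n^{-3J})\,T_{n^{-4J}}(W).$$

Let $W'$ be the mixture of $Z_1,\dots,Z_J$ with weights proportional to $\lambda(1-\lambda)^{i-1}$. Before normalization, these weights sum to $1-(1-\lambda)^J\ge1-e^{-J/\kappa}$. Also $\delta_i^2\le n^{-6J}$ for all $i\le J$. By (T1) and (T2), $T_{n^{-6J}}(W')\le U_J/(1-e^{-J/\kappa})$. ∎

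*Proof of part 2 of Theorem 4.2:* Fix $J_0=J\ge2$ and let $J_{t+1}=\lfloor3J_t/2\rfloor$. Then $J_{t+1}\ge4J_t/3$ and $4J_{t+1}\le6J_t$.

Start from $W^{(0)}=W$, and obtain $W^{(t+1)}$ from $W^{(t)}$ by Lemma A.3 with parameter $J_t$. By (T1), for every $t$,
$$T_{n^{-4J_t}}(W^{(t)})\le\Gamma(J)\,T_{n^{-4J}}(W),\qquad\Gamma(J)=\prod_{s\ge0}\frac{\exp(2n^{-3J_s})}{1-e^{-J_s/\kappa}}.$$
Let $\hat w$ be a limit point of the means $\mathbb EW^{(t)}$. Since $J_t\to\infty$, (T3) gives $R_\nu(\hat w)\le\Gamma(J)T_{n^{-4J}}(W)$ for every $\nu$. By (T4),
$$\alpha(\Pi,1-n^{-4J})\le\Gamma(J).$$

It remains to estimate $\log\Gamma(J)$. Put $x_s=J_s/\kappa$.

- The numerators contribute at most $2\sum_{j\ge J}27^{-j}\le e^{-J}$.
- At most $4\log\kappa$ indices have $x_s<1$. For each of them, $1-e^{-x_s}\ge x_s/2\ge1/\kappa$. Their denominators contribute at most $4\log^2\kappa$.
- If $x_s\ge1$, then $-\log(1-e^{-x_s})\le2e^{-x_s}$ and $x_{s+1}\ge x_s+1/3$. These denominators contribute at most $8e^{-x}$, where $x$ is the first such $x_s$.

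For $J=2$ we get $\log\Gamma(2)\le4+4\log^2\kappa$, which is the first bound.

For $\delta\le n^{-4(\kappa+1)}$, take $J=\lfloor\log(1/\delta)/(4\log n)\rfloor$. Then $J\ge\kappa$ and $n^{-4J}\ge\delta$. Hence
$$\log\alpha(\Pi,1-\delta)\le9e^{-J/\kappa}\le9e^{1/2}\,\delta^{1/(4\kappa\log n)}.$$
Since $9e^{1/2}<15$, this gives the second bound. ∎

### A.5 Reaching the exact threshold

Put $h=n-1$.

**Lemma A.4** *Let $w_1,\dots,w_m\in\mathcal P$. Let $\mathcal A$ be a nonempty family of subsets of $\{1,\dots,m\}$, any $h$ or fewer of which have a common element. Then some $z\in\mathcal P$ satisfies*
$$R_\nu(z)\le\kappa^{|\mathcal A|}\max_{i\in A}R_\nu(w_i)\quad\text{for all }A\in\mathcal A\text{ and all }\nu.$$

*Proof:* We induct on $|\mathcal A|$. If $|\mathcal A|\le h$, take $z=w_i$ for a common element $i$.

Otherwise choose distinct $A_1,\dots,A_n\in\mathcal A$, and let $z_j$ be the point for $\mathcal A\setminus\{A_j\}$. Apply Lemma A.1 to $z_1,\dots,z_n$. For each $A\in\mathcal A$, the inductive bound holds at all but at most one $z_j$. Use (7) with that index left out. This multiplies the bound by at most $\kappa$. ∎

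*Proof of part 3 of Theorem 4.2:* Choose $m$ with $\exp(-2m(p-1+1/h)^2)\le n^{-8}$. Let $\mathcal A$ consist of the sets that omit fewer than $m/h$ indices. Any $h$ of these sets intersect. Apply Lemma A.4 to $m$ independent copies of $W$, and call the result $Z$.

Suppose $\mathbb P(R_\nu(W)\le\epsilon)\ge p$. By Hoeffding's inequality, the indices with $R_\nu(W_i)\le\epsilon$ form a member of $\mathcal A$ with probability at least $1-n^{-8}$. On that event, $R_\nu(Z)\le\kappa^{2^m}\epsilon$. Applying part 2 to $Z$ gives
$$\alpha(\Pi,p)\le e^4\kappa^{2^m+4\log\kappa}.\qquad∎$$

*Proof of Theorem 4.1:* Suppose $h=h(\mathcal C)$ is finite. Parts 2 and 3 of Theorem 4.2, with $n=h+1$ and $\kappa=\max\{2,\kappa_n(\mathcal C)\}$, give the upper bounds. Minimality of $h$, or nontriviality if $h=2$, gives $\kappa_h(\mathcal C)=\infty$. By part 1, $\alpha(\mathcal C,p)=\infty$ for $p\le1-1/h$.

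If $h=\infty$, apply part 1 with any $n$ such that $1-1/n\ge p$. ∎

## B Proof of Corollary 4.3

For part 1, apply (2) to $W=w^*(\nu_x)$. The violation $(R_\nu(\hat w)-\alpha\epsilon)_+$ is zero when $p_\nu(x)\ge p$, and is at most $M$ otherwise. This gives (4). When $p_{\nu^k}(x)<p$, we have $(\hat p_k(x)-p)_+\le|\hat p_k(x)-p_{\nu^k}(x)|$, which gives (5).

For part 2, choose $n$ with $\kappa_n(\mathcal C)=\infty$ and $p<1-1/n$. Some problem in $\mathcal C$ has a list $S=(\nu_1,\dots,\nu_n)$ with $V(S)>\alpha(n-1)\max_jV(S_{-j})$. Rescale its objectives so that
$$(n-1)\max_jV(S_{-j})\le\epsilon<V(S)/\alpha.$$

Let $\zeta_j$ be the scenario with objective $t\sum_{i\ne j}g_{\nu_i}$. Take $t>0$ so small that $H^\epsilon_{\zeta_j}=\mathcal P$ for every $j$. Every minimizer for $\zeta_j$ lies in $H^\epsilon_{\nu_i}$ for all $i\ne j$.

Let $D_x$ give mass $p/(n-1)$ to each $\zeta_j$, and mass $c=1/n-p/(n-1)>0$ to each $\nu_i$. Then $p_{\zeta_j}(x)=1$ and $p_{\nu_i}(x)\ge p$. However, every decision has regret at least $V(S)>\alpha\epsilon$ for some $\nu_i$. ∎

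## C Proofs for the Examples

### C.1 Separable problems

**Upper bound.** Put $\delta=1-p$ and $\rho=1-(k+1)\delta>0$. As in Section A.2, assume $W$ is finitely supported. Regret is a sum of block regrets $R_{\nu,b}$. Let $T^{\nu,b}$ be the trimmed regret $T_\delta(W)$ computed with $R_{\nu,b}$.

Fix a block $b$ and consider the compact convex sets
$$\{w_b\in\mathcal P_b:R_{\nu,b}(w_b)\le T^{\nu,b}/\rho\}.$$
Take any $k+1$ of them, and let $\psi$ be the pointwise minimum of the corresponding optimal trimming functions. Then $\mathbb E\psi\ge\rho$. By Jensen's inequality, $\mathbb E[W_b\psi]/\mathbb E\psi$ lies in all $k+1$ sets. Helly's theorem gives a point $\hat w_b$ in all the sets.

A trimming function for $R_\nu$ is admissible in every block. So under the premise of (2), (T4) yields
$$R_\nu(\hat w)\le\frac1\rho\sum_bT^{\nu,b}\le\frac{T_\delta(W)}\rho\le\frac{p\,\epsilon}{(k+1)p-k}.$$

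**Lower bound.** Let $m$ be a multiple of $k+1$, and let $1\le a\le m/(k+1)$. Use one block for each coloring $\chi$ of $\{1,\dots,m\}$ with $k+1$ colors of equal frequency. Each block is the probability simplex on the colors. To draw $W$, choose $\omega\in\{1,\dots,m\}$ uniformly and select the color $\chi(\omega)$ in block $\chi$.

For an $a$-element set $B$, let $g_B(w)$ be the average of $w_{\chi,\chi(B)}$ over the colorings that are constant on $B$. Its minimum is zero. Whenever $\omega\notin B$,
$$g_B(W)=\frac{m/(k+1)-a}{m-a}.$$

Averaging $g_B$ over $B$ gives equal weight to all coordinates. This average therefore equals $1/(k+1)$ at every feasible $w$. At confidence $p'=1-a/m$, the enlargement is thus at least
$$\frac{m-a}{m-(k+1)a}=\frac{p'}{(k+1)p'-k}.$$
It is infinite when $a=m/(k+1)$. For $p>k/(k+1)$, let $p'$ decrease to $p$. ∎

### C.2 Linear problems

**Simplex faces.** Let $w_1,\dots,w_n$ be the vertices of the face, and suppose $\kappa_n\le\kappa$ for some finite $\kappa\ge2$. The proof of Lemma A.1 is valid for every $n\ge2$. Applying (7) to both $\nu$ and $-\nu$ gives
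$$\lambda z+(1-\lambda)r_i=\frac1{n-1}\sum_{j\ne i}w_j.$$
Each set $\operatorname{conv}\{w_j:j\ne i\}$ is a face of $\mathcal P$, so it contains $z$. These faces have no common point, a contradiction. Hence $\kappa_n=\infty$, and part 1 of Theorem 4.2 gives $\alpha(\Pi,1-1/n)=\infty$.

**Arbitrary regions.** Map $\mathcal P$ linearly onto a convex body in $\mathbb R^{n-1}$. Choose $w_1,\dots,w_n\in\mathcal P$ whose images span a simplex of maximum volume. Its barycentric coordinates define affine functions $\beta_i$ on $\mathcal P$ with $\sum_i\beta_i=1$. Replacing $w_i$ by $w$ multiplies the volume by $|\beta_i(w)|$, so $|\beta_i|\le1$.

Put $\epsilon_i=-\min\beta_i\in[0,1]$. The regret $R_i=\beta_i+\epsilon_i$ equals $\epsilon_i$ at every $w_j$ with $j\ne i$. For $W$ uniform on the $w_j$, (2) implies
$$1+\sum_i\epsilon_i=\sum_iR_i(\hat w)\le\alpha\sum_i\epsilon_i.$$
Since $\sum_i\epsilon_i\le n$, we get $\alpha\ge1+1/n$.

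Taking $n=d+1$ shows that $\alpha(\Pi,p)>1$ for $p\le d/(d+1)$. For larger $p$, any $d+1$ sets of probability at least $p$ intersect, so Helly's theorem gives $\alpha(\Pi,p)=1$. ∎

### C.3 Norm constraints

Let $q'$ be the conjugate exponent, and take $\nu=-u$ with $\|u\|_{q'}=1$. Apply the Mazur maps
$$x_i=\operatorname{sgn}(u_i)|u_i|^{q'/2},\qquad y_i=\operatorname{sgn}(w_i)|w_i|^{q/2}.$$
Then $\|x\|_2=1$, and $w\mapsto y$ is a bijection onto the Euclidean ball. Moreover,
$$R_\nu(w)=\sum_iD(x_i,y_i)+\frac{1-\|y\|_2^2}q,\qquad D(s,t)=\frac{s^2}{q'}+\frac{t^2}q-\operatorname{sgn}(st)|s|^{2/q'}|t|^{2/q}.$$

The function $D$ is continuous and homogeneous of degree two. By Young's inequality, it is nonnegative and vanishes only when $s=t$. At $s=t=\pm1$ it is smooth, with $\partial_t^2D=4/(qq')>0$. By compactness of the unit circle, $D(s,t)$ is within constant factors of $(s-t)^2$, with constants depending only on $q$.

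Consequently $R_\nu(w)$ is within constant factors of
$$\|x-y\|_2^2+1-\|y\|_2^2=2(1-x^Ty),$$
which is a linear regret on the Euclidean ball. The comparison extends to all $\nu$ by scaling, and therefore to both sides of (3). Hlawka's inequality now bounds $\kappa_3$ by a function of $q$ alone. ∎

### C.4 The closure assumption

Fix integers $1\le a<m$. Let $\mathcal P$ be the simplex of lotteries over nonempty sets $B\subseteq\{1,\dots,m\}$ of suppliers. A scenario specifies a set $F$ of $a$ failed suppliers and one free supplier $\omega\notin F$. The cost of $B$ is
$$|B\setminus\{\omega\}|+a\binom ma\mathbf 1[B\subseteq F],$$
extended linearly to lotteries. The set $\{\omega\}$ costs zero, so cost equals regret. Let $\mathcal C$ contain these problems for all $a$ and $m$.

To prove (6), first take three sets. If two coincide, return that set. Otherwise return the union of the two smallest. Every pair of inputs includes one of these two, so the union pays the penalty only if a member of the pair does. By the choice of sizes, the union costs at most the pair's total cost plus one. That total is at least one, because distinct sets cannot both equal $\{\omega\}$. This proves (6) for sets. For lotteries, draw the three sets independently and return the law of the result.

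Apply (6) to minimizers of the three leave-one-out problems and sum over the three scenarios. This gives $3V(S)\le4\sum_jV(S_{-j})$, so $\kappa_3\le4$.

A uniformly random singleton has regret at most one with probability $1-a/m$, in every scenario. On the other hand, a set with $|B|>a$ always costs at least $a$. A set with $|B|\le a$ lies in some $F$, so its cost averaged over all scenarios is also at least $a$. Every lottery therefore has regret at least $a$ in some scenario. Taking $a=\lfloor(1-p)m\rfloor$ and letting $m\to\infty$ gives $\alpha(\mathcal C,p)=\infty$. ∎
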